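# Learning Returns to Scale in Multi-Sector Equilibrium: Conditions for Almost Sure Convergence and an Exact Two-Sector Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies firms that estimate their returns to scale from their own output, in the $n$-sector economy of Nasini, Nessah and Wigniolle (2025). The existing long-run results concern conditional expectations and modes under a mean-field approximation. We analyze the exact stochastic dynamics, with deterministic labor supply $d(t)$ and true parameters that are interior and avoid finitely many values. Under long-memory learning, all beliefs converge to the truth almost surely and in every $L^p$, unless $d(t)$ converges to one of finitely many explicit numbers. If sectors share a shock distribution and no prior is centered at the truth, all firms learn almost surely if and only if $\sum_t\log^2(d(t)/n)=\infty$. For two sectors with constant non-exceptional supply, a firm that has an incorrect uninformative belief inside its admissible range has mean absolute error $t^{-\min\{\lambda,1/2\}+o(1)}$. The exponent $\lambda$ is explicit and can be arbitrarily small. Under short memory, the belief vector almost surely fails to converge to the truth when supply is bounded and stays away from $0$ and $n$.

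## 1 Introduction

An agent who learns from the outcomes of its own decisions may settle on a decision that teaches it nothing. This possibility is well established for Bayesian decision makers (Rothschild, 1974; Easley and Kiefer, 1988) and for iterated least squares (Lai and Robbins, 1982). Keskin and Zeevi (2018) show that, even with one unknown parameter, a certainty-equivalent agent can converge with positive probability to an uninformative belief. With an unknown intercept and slope, Kaji, Kandori and Yamamoto (2026) find that failure is generic for smooth decision rules.

Known remedies supply variation from outside the learning process. They include a drifting parameter (Keskin and Zeevi, 2018), random covariates (Bastani, Bayati and Khosravi, 2021) and deliberate experiments by competing sellers (Wu and Zeevi, 2026). In this paper the variation comes from market clearing. Each firm's belief revisions move the wage, and hence the inputs of all other firms. These movements vanish over time, but they are usually large enough to make every firm learn.

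We work in the model of Nasini, Nessah and Wigniolle (2025), henceforth NNW, where firms use maximum a-posteriori (MAP) estimates of their returns to scale. NNW's main long-memory result, their Proposition 6, gives the limit of the conditional expected belief in five cases. It treats past inputs as deterministic, and its cases are conditions on those endogenous inputs. Their Proposition 7 derives an unbiased case from unbounded population growth. They conclude that unbiased learning is unusual under long memory and that short memory performs better.

We obtain four results for the exact dynamics. The first three assume that the true parameters are interior and avoid finitely many values (Assumption 1).

Firstly, learning spreads through the labor market. If one firm collects only finite information, then any firm that collects infinite information must converge to the single employment level at which its demand is insensitive to its belief (Proposition 1).

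Secondly, all long-memory beliefs converge to the truth, almost surely and in mean, whenever labor supply does not converge to one of finitely many explicit values. No growth is needed. For sectors with a common shock distribution and incorrect priors, we find a necessary and sufficient condition on the supply path (Proposition 2).

Thirdly, convergence in mean can be much slower than $t^{-1/2}$. We compute its exact exponent for two sectors, constant non-exceptional supply, and an incorrect interior uninformative belief (Proposition 3).

Finally, short-memory beliefs do not converge to the true vector when supply is bounded and stays away from $0$ and $n$ (Proposition 4). Where both Propositions 2(i) and 4 apply, the ranking of realized beliefs is therefore the reverse of NNW's.

Sections 2 and 3 recall the model and its equilibrium, and Section 4 defines the learning paths. Sections 5 and 6 treat long and short memory. Section 7 concludes, and Appendix A contains the proofs.

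## 2 The model

There are $n$ sectors, indexed by $\mathcal N=\{1,\dots,n\}$, and a numeraire sector $0$.

**The consumer.** Period utility is $c_0+\sum_i c_i^\alpha/\alpha$, with $0<\alpha<1$. Inverse demand is therefore $p_i=c_i^{\alpha-1}$.

**The producers.** Firm $i$ produces $x_i(t)=\eta_i(t)\,l_i(t)^{\zeta_i^*}$ from labor $l_i(t)$. The variables $\varepsilon_i(t)=\log\eta_i(t)-m_i$ are $N(0,\sigma_i^2)$ with $\sigma_i>0$, and are independent across firms and dates. The firm knows $m_i$ and $\sigma_i$. It does not know $\zeta_i^*\in[\underline\zeta,\overline\zeta]$, where $0<\underline\zeta<\overline\zeta<1$. We write $a_i=\mathbb E[\eta_i(t)^\alpha]$.

**Market clearing.** Goods markets clear, and $\sum_i l_i(t)=d(t)$. Here $d(t)>0$ is the population net of employment in sector $0$. It is an arbitrary deterministic sequence, which we call labor supply.

**Decision-estimation dynamics.** Firm $i$ enters period $t$ with an estimate $\zeta_i(t)$. It maximizes expected profit as if its parameter were $\hat\zeta_i(t)$, the projection of $\zeta_i(t)$ on $[\underline\zeta,\overline\zeta]$. It then observes its output and updates the estimate.

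## 3 The equilibrium

By Proposition 1 and Lemma 1 of NNW, equilibrium inputs are

$$l_i(t)=L_i(\hat\zeta_i(t),w(t)),\qquad L_i(\zeta,w)=\Big(\frac{a_i\zeta}{w}\Big)^{1/(1-\alpha\zeta)},\tag{1}$$

where the wage $w(t)$ is the unique solution of $\sum_iL_i(\hat\zeta_i(t),w)=d(t)$. Differentiation gives

$$\partial_wL_i<0,\qquad \partial_\zeta L_i=L_i\,\frac{1/\zeta+\alpha\log L_i}{1-\alpha\zeta}.\tag{2}$$

The wage and the inputs are thus smooth functions of $(\hat\zeta,d)$. At the true belief, the demand of firm $i$ is insensitive to that belief exactly when its employment equals

$$l_i^c=\exp\big(-1/(\alpha\zeta_i^*)\big).$$

## 4 The learning paths

Put $z_i(t)=\log l_i(t)$ and $s_i(t)=\log x_i(t)-m_i=\zeta_i^*z_i(t)+\varepsilon_i(t)$. The prior of firm $i$ is a zero-truncated Gaussian with parameters $\zeta_i^{(0)}$ and $\tau_i>0$. With $\gamma_i=(\tau_i/\sigma_i)^2$, define

$$J_i(t)=\frac1{\gamma_i}+\sum_{\ell<t}z_i(\ell)^2,\qquad \theta_i(t)=\frac{\zeta_i^{(0)}/\gamma_i+\sum_{\ell<t}z_i(\ell)s_i(\ell)}{J_i(t)}.\tag{3}$$

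The *path-dependent* (long-memory) MAP estimator is $\zeta_i(t)=\theta_i(t)^+$. The *path-independent* (short-memory) estimator is

$$\zeta_i(t+1)=\left(\frac{\zeta_i(t)+\gamma_iz_i(t)s_i(t)}{1+\gamma_iz_i(t)^2}\right)^+.\tag{4}$$

These are Propositions 2 and 9 of NNW. We use nothing from that paper beyond the model, (1), (3) and (4).

## 5 Path-dependent (non-Markovian) learning

Output reveals nothing about $\zeta_i^*$ when $l_i(t)=1$. Call firm $i$ *trapped* if $\sum_tz_i(t)^2<\infty$, and let $S$ be the random set of trapped firms. The next lemma is a standard fact about stochastic regression (see Lai and Wei, 1982).

**Lemma 1.** *Each $\theta_i(t)$ converges almost surely, and its limit is $\zeta_i^*$ on $\{i\notin S\}$. Moreover, $\sup_t|\theta_i(t)|$ has finite moments of all orders.*

By Lemma 1 and (1), a trapped firm makes the wage converge to a positive limit, so that $d(t)$ has a finite limit. This already settles the case $d(t)\to\infty$. The difficult case is a convergent supply, for instance a constant one. A firm could then approach an incorrect belief at which it hires one unit of labor.

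**Assumption 1.** *For all $j$, $\underline\zeta<\zeta_j^*<\overline\zeta$. For all $i\ne j$, $a_j\zeta_j^*\notin\{a_i\underline\zeta,a_i\overline\zeta\}$.*

This excludes finitely many values of each $\zeta_j^*$. The second requirement follows from the first when the $a_i$ are equal. Some statements also use the following bound on heterogeneity, which again holds when the $a_i$ are equal:

$$\alpha\,\overline\zeta\,\max_ia_i<\min_ia_i.\tag{H}$$

**Proposition 1 (Transmission of learning).** *Let Assumption 1 hold. Almost surely on $\{S\neq\emptyset\}$, every $j\notin S$ satisfies $l_j(t)\to l_j^c$. If (H) also holds, then almost surely $S=\emptyset$ or $S=\mathcal N$.*

To see the mechanism, note that a firm which keeps learning typically revises its belief by about $1/t$ per period. These revisions are square summable, so the wage converges. They are not absolutely summable, however, and we show that a trapped firm can absorb only absolutely summable random disturbances.

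### 5.1 Limit properties and convergence

Define the finite set

$$\mathcal D=\Big\{|A|+\sum_{j\notin A}l_j^c:\ \emptyset\ne A\subsetneq\mathcal N\Big\}\subset(1,n).$$

Our main result is the following.

**Proposition 2 (Complete learning).** *Let Assumption 1 hold, and consider the condition*

$$\sum_{t\ge1}\log^2\big(d(t)/n\big)=\infty.\tag{5}$$

*(i) Suppose that (5) holds, and that either (H) holds or $d(t)$ does not converge to a point of $\mathcal D$. Then, for all priors and every $i$, $\zeta_i(t)\to\zeta_i^*$ almost surely and in $L^p$ for every finite $p$. In particular, $\mathbb E[\zeta_i(t)]\to\zeta_i^*$.*

*(ii) Suppose that $a_1=\dots=a_n$ and that $\zeta_i^{(0)}\ne\zeta_i^*$ for all $i$. Then all beliefs converge almost surely to the truth if and only if (5) holds. If (5) fails, then with positive probability no firm's belief converges to its true value.*

*(iii) In the setting of (i), suppose that $d(t)\to d\in(0,\infty)$. Let $l_i^*$ be the full-information equilibrium input at supply $d$. If $l_i^*\neq1$, then*

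$$\sqrt t\,\big(\zeta_i(t)-\zeta_i^*\big)\ \Rightarrow\ N\big(0,\ \sigma_i^2/\log^2l_i^*\big).$$

Part (i) covers every supply path that does not converge to a point of $\mathcal D\cup\{n\}$, including every constant supply $d>n$. Its hypotheses concern only primitives, and it does not require small shocks. In the setting of (ii), the path $d(t)=n+t^{-b}$ with $b>0$ gives complete learning exactly when $b\le1/2$.

Unbiased convergence is therefore the typical outcome. The contrast with NNW does not come only from their mean-field approximation. For deterministic inputs, $\sum_\ell z_i(\ell)\varepsilon_i(\ell)$ has standard deviation $\sigma_i(\sum_\ell z_i(\ell)^2)^{1/2}$, whereas their Propositions 4 and 6 use $\sigma_i|\sum_\ell z_i(\ell)|$.

### 5.2 The exact rate with two sectors

Proposition 2(iii) describes typical paths. The mean error can be dominated by rare paths on which a firm stays near unit employment for a long time.

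Let $n=2$ and $d(t)=d>1$, with $d\ne2$, and put $\nu=\log(d-1)$. By (1), firm 1 hires one unit exactly when $\hat\zeta_1=h(\hat\zeta_2)$, where

$$h(x)=\frac{a_2}{a_1}\,x\,(d-1)^{\alpha x-1}.$$

Once firm 2 has learned, the uninformative belief of firm 1 is $\zeta^\circ=h(\zeta_2^*)$. Define

$$\Delta=\zeta_1^*-\zeta^\circ,\qquad K=1-\alpha\zeta^\circ+\frac{1-\alpha\zeta_2^*}{d-1},\qquad \lambda=\frac{\sigma_2}{\sigma_1}\cdot\frac{|\Delta|\;|1/\zeta_2^*+\alpha\nu|}{\pi\,|\nu|\,K}.\tag{6}$$

**Proposition 3 (Exact rate).** *Let Assumption 1 hold, with $n=2$ and constant supply $d>1$, $d\notin\mathcal D\cup\{2\}$. Suppose that $\underline\zeta<\zeta^\circ<\overline\zeta$ and $\Delta\ne0$. Then $\lambda>0$, and for all priors, all $0<\epsilon<|\Delta|$ and all $p>0$,*

$$\mathbb P\big(|\zeta_1(t)-\zeta_1^*|>\epsilon\big)=t^{-\lambda+o(1)},\qquad \mathbb E|\zeta_1(t)-\zeta_1^*|^p=t^{-\min\{\lambda,\,p/2\}+o(1)}.$$

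The exponent does not depend on the priors. With $a_1$ and $a_2$ held fixed, it is proportional to $\sigma_2/\sigma_1$, so it can be arbitrarily small. Noise in sector 2 helps firm 1 because it makes the wage more variable.

**Example 1.** Take $\alpha=\zeta_1^*=\zeta_2^*=1/2$, identical shock distributions, $[\underline\zeta,\overline\zeta]=[0.1,0.9]$ and $d=3$. Then $\zeta^\circ=2^{-7/4}$ and $\lambda\approx0.178$, whatever the common shock variance. The error is asymptotically normal on the scale $t^{-1/2}$. Yet its mean absolute value and its mean square both decay as $t^{-\lambda+o(1)}$.

## 6 Path-independent (Markovian) learning

Rule (4) gives an informative observation a weight that does not decrease over time. As usual for constant-gain rules (Evans and Honkapohja, 2001), the noise then persists.

**Proposition 4 (Persistent errors).** *Suppose that firms use (4) and that $d(t)$ stays in a compact subset of $(0,\infty)\setminus\{n\}$. There is $\epsilon>0$ such that the event $\{\max_i|\zeta_i(t)-\zeta_i^*|>\epsilon\}$ has probability at least $1/2$ for each $t\ge2$, and almost surely occurs infinitely often.*

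Every such supply path satisfies (5). Under Assumption 1 and (H), for example, long memory is then consistent and short memory is not. Short memory can discard an incorrect prior quickly, but it does not average out the shocks.

## 7 Conclusions

Under Assumption 1, the labor market makes long-memory firms learn their technology unless supply converges to one of finitely many values. In the two-sector economies of Proposition 3, the same wage movements determine the polynomial rate at which the probability of a large error decays.

Several questions remain. We have not shown that learning can actually fail at a point of $\mathcal D$ when (H) is violated. The necessity of (5) is proved only for equal $a_i$, and the exact exponent only for two sectors. We do not address the multi-input extension proposed by NNW.

## Appendix A: Mathematical proofs

Let $\mathcal F_t$ be generated by the shocks before date $t$. Then $\theta_i(t)$, $z_i(t)$ and $J_i(t+1)$ are $\mathcal F_t$-measurable, and $z_i(t)$ is bounded at each date. The letters $c$ and $C$ denote positive deterministic constants that may change from line to line. We use three standard facts (Williams, 1991).

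- **(M1)** A square-integrable martingale $N$ converges almost surely on the event that $\langle N\rangle_\infty$, the sum of its conditional variances, is finite.
- **(M2)** A nonnegative supermartingale started at $1$ ever reaches level $x$ with probability at most $1/x$.
- **(M3)** If $N$ starts at $0$ and has conditionally centered Gaussian increments, then $\exp(uN_t-u^2\langle N\rangle_t/2)$ is a martingale. By (M2), $\mathbb P(\exists t:|N_t|\ge x,\ \langle N\rangle_t\le y)\le2e^{-x^2/(2y)}$.

### Lemma 1

*Proof.* Drop the index $i$ and put $N(t)=\sum_{\ell<t}z(\ell)\varepsilon(\ell)$. Then

$$J(t)\,(\theta(t)-\zeta^*)=(\zeta^{(0)}-\zeta^*)/\gamma+N(t).\tag{7}$$

Following Robbins (1970), integrate the martingale in (M3) over a centered Gaussian $u$ with variance $\gamma/\sigma^2$. This gives the martingale $(\gamma J(t))^{-1/2}\exp\big(N(t)^2/(2\sigma^2J(t))\big)$. Its supremum $\Gamma\geq1$ satisfies $\mathbb P(\Gamma\ge x)\le1/x$, and (7) yields

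$$|\theta(t)-\zeta^*|^2\le C\,\frac{1+\log\Gamma+\log(\gamma J(t))}{J(t)}.\tag{8}$$

This proves the moment bound, and also convergence to $\zeta^*$ when $J(t)\to\infty$. Next,

$$\theta(t+1)-\theta(t)=g(t)\varepsilon(t)+r(t),\qquad g(t)=\frac{z(t)}{J(t+1)},\qquad r(t)=\frac{z(t)^2(\zeta^*-\theta(t))}{J(t+1)}.\tag{9}$$

We have $g(t)^2\le1/J(t)-1/J(t+1)$. By (8), $|r(t)|$ is at most a finite random multiple of

$$\Big(1-\frac{J(t)}{J(t+1)}\Big)J(t)^{-1/3}\le3\big(J(t)^{-1/3}-J(t+1)^{-1/3}\big).$$

Consequently,

$$\sum_tg(t)^2\le\gamma,\qquad\sum_t|r(t)|<\infty\quad\text{a.s.}\tag{10}$$

Now (M1) shows that $\theta(t)$ converges. ∎

We record one further consequence of (7). If $z_i(t)$ converges to a constant $\bar z\neq0$ on an event $E$, then

$$\sqrt t\,(\theta_i(t)-\zeta_i^*)-\frac1{\bar z\sqrt t}\sum_{\ell<t}\varepsilon_i(\ell)\to0\quad\text{in probability on }E.\tag{11}$$

Indeed, on $E$ we have $J_i(t)\sim\bar z^2t$, and the martingale $\sum_{\ell<t}(z_i(\ell)-\bar z)\varepsilon_i(\ell)$ has conditional variances summing to $o(t)$. By (M3), this martingale is $o(\sqrt t)$ in probability on $E$.

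### Proposition 1

We need a discrete form of Tanaka's formula (Revuz and Yor, 1999, Chapter VI). Lamberton and Pagès (2005) prove a related fact for a bandit algorithm, where convergence to a trap forces summability.

**Lemma 2.** *Let $V_{t+1}=V_t+v_t\xi_t+f_t$. Suppose that $V_t$ and $v_t\ge0$ are $\mathcal F_t$-measurable, that each $v_t$ is bounded, and that $\xi_t$ is $\mathcal F_{t+1}$-measurable, standard normal and independent of $\mathcal F_t$. Almost surely on $\{\sum v_t^2<\infty,\ \sum|f_t|<\infty\}$:*

*(a) the terms $V_{t+1}^+-V_t^+-\mathbf 1\{V_t>0\}v_t\xi_t$ are absolutely summable;*

*(b) $\sum_tv_t\mathbf 1\{|V_t|\le Av_t\}<\infty$ for every $A>0$.*

*Proof.* By convexity,

$$D_t=(V_t+v_t\xi_t)^+-V_t^+-\mathbf 1\{V_t>0\}v_t\xi_t\ge0.$$

It differs from the term in (a) by at most $|f_t|$. On the stated event, both $V_t$ and $\sum\mathbf 1\{V_t>0\}v_t\xi_t$ converge, by (M1). Telescoping gives $\sum D_t<\infty$, which proves (a).

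For (b), it suffices to treat integer $A$. Put $u_t=v_t\mathbf 1\{|V_t|\le Av_t\}$. Let $I_t$ be the indicator of $\{\xi_t<-A-1\}$ if $V_t>0$, and of $\{\xi_t>A+1\}$ otherwise. Then $u_tI_t\le D_t$, and $\mathbb E[I_t\mid\mathcal F_t]$ is a constant $p_A>0$. Since $\sum u_t(I_t-p_A)$ converges by (M1), we get $\sum u_t<\infty$. ∎

*Proof of Proposition 1.* Fix a nonempty proper subset $S_0\subset\mathcal N$ such that $E=\{S=S_0\}$ has positive probability.

**Step 1: limits.** On $E$, the wage converges to a limit $w_\infty$, which equals $a_k\lim_t\hat\zeta_k(t)$ for every $k\in S_0$. Market clearing gives

$$\lim_td(t)=|S_0|+\sum_{j\notin S_0}L_j(\zeta_j^*,w_\infty).$$

The left side is deterministic, and the right side is strictly decreasing in $w_\infty$. So $w_\infty$ is constant on $E$, and so is $\bar z_j=\lim_tz_j(t)$ for each $j\notin S_0$.

Suppose, for a contradiction, that some $j_0\notin S_0$ has $e^{\bar z_{j_0}}\ne l_{j_0}^c$. By (2), $\partial_\zeta L_{j_0}(\zeta_{j_0}^*,w_\infty)\ne0$. Moreover,

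$$\sum_t|g_{j_0}(t)|=\infty\quad\text{on }E.\tag{12}$$

This holds because $z_{j_0}$ is bounded on each path in $E$, while $J_{j_0}(t)\to\infty$ implies $\sum_t\big(1-J_{j_0}(t)/J_{j_0}(t+1)\big)=\infty$.

**Step 2: excess demand at the uninformative wage.** For $k\in S_0$, define

$$\Phi_k(\zeta)=1+\sum_{j\ne k}L_j(\zeta_j,a_k\zeta_k),\qquad U_k(t)=\Phi_k(\hat\zeta(t))-d(t).$$

Thus $U_k(t)$ is excess labor demand at the wage $a_k\hat\zeta_k(t)$. Since $\log\big(a_k\hat\zeta_k(t)/w(t)\big)=(1-\alpha\hat\zeta_k(t))z_k(t)$,

$$|U_k(t)|\le C|z_k(t)|\quad\text{whenever }|z_k(t)|\le1.\tag{13}$$

The function $\Phi_k$ is smooth on $[\underline\zeta,\overline\zeta]^n$, and $\partial_k\Phi_k\le-c$ there.

Let $\chi_j(t)=\mathbf 1\{\underline\zeta<\theta_j(t)\le\overline\zeta\}$. We have $\hat\zeta_j=\underline\zeta+(\theta_j-\underline\zeta)^+-(\theta_j-\overline\zeta)^+$. By (9), (10) and Lemma 2(a), the increment of $\hat\zeta_j$ is $\chi_jg_j\varepsilon_j$ plus an absolutely summable term. The squared increments are almost surely summable, because $\mathbb E\sum_tg_j^2\varepsilon_j^2<\infty$. Taylor's formula therefore gives

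$$\Phi_k(\hat\zeta(t+1))-\Phi_k(\hat\zeta(t))=\sum_j\partial_j\Phi_k(\hat\zeta(t))\,\chi_j(t)g_j(t)\,\varepsilon_j(t)+f_t,\qquad\sum_t|f_t|<\infty\ \text{ a.s.}\tag{14}$$

**Step 3: two copies.** The increments of $d(t)$ need not be absolutely summable. To remove them, take an independent copy of the economy, marked by primes, and put $V_t=U_k(t)-U_k'(t)$. The supply cancels. By (14), Lemma 2 applies to $V$ in the joint filtration, with $v_t^2$ the sum of the conditional variances in the two copies.

Work on $E\times E'$, at large dates with $\chi_k(t)=\chi_k'(t)=1$. Both $J_k$ and $J_k'$ are bounded along the path. Hence $v_t$ is at least a positive random multiple of $|z_k(t)|+|z_k'(t)|$, and so, by (13), of $|V_t|$. It is also at least a positive multiple of $|g_{j_0}(t)|$, because $\chi_{j_0}(t)=1$ eventually and $\partial_{j_0}\Phi_k(\hat\zeta(t))$ has a nonzero limit. Lemma 2(b) yields

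$$\sum_t|g_{j_0}(t)|\,\chi_k(t)\chi_k'(t)<\infty\quad\text{a.s. on }E\times E'.\tag{15}$$

If $w_\infty/a_k\in(\underline\zeta,\overline\zeta)$ for some $k\in S_0$, then both indicators eventually equal one. In that case (15) contradicts (12).

**Step 4: all trapped beliefs at the boundary.** It remains to treat the case $w_\infty/a_k\in\{\underline\zeta,\overline\zeta\}$ for all $k\in S_0$. Assumption 1 then gives $\bar z_j\neq0$ for all $j\notin S_0$. In particular, $t|g_{j_0}(t)|$ has a positive limit on $E$. Put

$$F(t)=\sum_{k\in S_0}\Big(\mathbb P\big(E,\ \chi_k(t)=1\big)^2+\mathbb E\big[\mathbf 1_E\min\{1,tz_k(t)^2\}\big]\Big).$$

By (15), the definition of $S$ and bounded convergence, $(\log T)^{-1}\sum_{t\le T}F(t)/t\to0$. Hence $F(t)\to0$ along a subsequence.

At large dates on $E$ with $\chi_k(t)=0$ for all $k\in S_0$, we have $a_k\hat\zeta_k(t)=w_\infty$ for all such $k$. Each $U_k(t)$ then equals

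$$Y_t=|S_0|+\sum_{j\notin S_0}L_j(\hat\zeta_j(t),w_\infty)-d(t).$$

By (13), $\sqrt t\,Y_t\to0$ in probability on $E$ along the subsequence.

On the other hand, Taylor's formula and (11) give deterministic numbers $y_t$ such that $\sqrt t\,Y_t-y_t-W_t\to0$ in probability on $E$, where

$$W_t=\sum_{j\notin S_0}\frac{\partial_\zeta L_j(\zeta_j^*,w_\infty)}{\bar z_j\sqrt t}\sum_{\ell<t}\varepsilon_j(\ell).$$

The variable $W_t$ is Gaussian, and its variance has a positive limit because of the term $j_0$. For every $\epsilon>0$ we therefore obtain

$$\mathbb P(E)\le\limsup_t\mathbb P(|y_t+W_t|\le\epsilon)\le C\epsilon.$$

This contradicts $\mathbb P(E)>0$ and proves the first claim.

**Step 5: condition (H).** Let $j\notin S_0$ and $k\in S_0$. The first claim, (1) and the inequality $e^{x-1}\ge x$ give

$$a_k\overline\zeta\ge w_\infty=a_j\zeta_j^*\,e^{1/(\alpha\zeta_j^*)-1}\ge a_j/\alpha.$$

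This is incompatible with (H). ∎

### Proposition 2

*Proof.* (i) The number $\log(d(t)/n)$ lies between $\min_iz_i(t)$ and $\max_iz_i(t)$, so (5) rules out $S=\mathcal N$. If $S$ were a nonempty proper subset with positive probability, Proposition 1 would imply both that (H) fails and that $d(t)$ converges to a point of $\mathcal D$. Thus $S=\emptyset$ almost surely. Lemma 1 and dominated convergence give the claim.

(ii) Sufficiency follows from (i). Suppose that (5) fails, so that $\sum_t(d(t)-n)^2<\infty$.

We build a deterministic reference path, marked by daggers, with $\hat\zeta^\dagger(1)=\hat\zeta(1)$. Let $z^\dagger(t)$ be the equilibrium log-inputs at beliefs $\hat\zeta^\dagger(t)$ and supply $d(t)$. Set $\hat\zeta_k^\dagger(t+1)=\overline\zeta$ if $z_k^\dagger(t)\ne0$, and leave the belief unchanged otherwise. Let $T_k$ be the first date with $z_k^\dagger\ne0$, and let $A=\{k:T_k<\infty\}$.

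Firms outside $A$ always hire one unit. Firms in $A$ eventually have identical demands, so each of them eventually hires $1+(d(t)-n)/|A|$. Hence $\sum_tz_k^\dagger(t)^2<\infty$ for all $k$.

Let $\theta_k^\dagger(t)$ be the estimate (3) generated by the inputs $z_k^\dagger$ and the actual shocks. Its denominator is bounded. For $k\in A$, the partial sums of $\sum_{\ell>T_k}z_k^\dagger(\ell)\varepsilon_k(\ell)$ are almost surely bounded. They are independent of the nondegenerate Gaussian variable $z_k^\dagger(T_k)\varepsilon_k(T_k)$, which can be arbitrarily large. By (7), the event $\{\theta_k^\dagger(t)\ge\overline\zeta\text{ for all }t>T_k\}$ has positive probability.

These events are independent across $k\in A$. On their intersection, induction on $t$ shows that the economy follows the reference path. Each firm then either keeps its initial belief forever, or eventually keeps a belief of at least $\overline\zeta$. No belief converges to the truth.

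(iii) By (i) and continuity of the equilibrium, $z_i(t)\to\log l_i^*$ almost surely. Also $\zeta_i(t)=\theta_i(t)$ eventually. Now apply (11). ∎

### Proposition 3

**Preliminaries.** Write $z_t=z_1(t)$, $J_t=J_1(t)$ and $\sigma=\sigma_1$. Define

$$M_t=J_t\big(\theta_1(t)-h(\hat\zeta_2(t))\big),\qquad\kappa=\frac1{\zeta^\circ K},\qquad q=-\frac{h'(\zeta_2^*)}{\nu}.$$

Here $h'(\zeta_2^*)=\zeta^\circ(1/\zeta_2^*+\alpha\nu)$, which is nonzero because $d\notin\mathcal D$. Since beliefs are projected on a compact set and $d\ne2$, both log-inputs are bounded, and

$$z_2(t)=\nu+O(|z_t|),\qquad z_t^2+z_2(t)^2\ge c.\tag{16}$$

The equilibrium value $z=Z(\hat\zeta_1,\hat\zeta_2)$ solves

$$\log(a_1\hat\zeta_1)-(1-\alpha\hat\zeta_1)z=\log(a_2\hat\zeta_2)-(1-\alpha\hat\zeta_2)\log(d-e^z).$$

The smooth function $Z$ vanishes exactly when $\hat\zeta_1=h(\hat\zeta_2)$, and $\partial_1Z(\zeta^\circ,\zeta_2^*)=\kappa$. The point $\zeta^\circ$ is interior, so compactness and the mean value theorem give the following when $\theta_2(t)$ is close to $\zeta_2^*$:

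$$|z_t|\le C\frac{|M_t|}{J_t},\qquad\text{and, if $|z_t|$ is also small,}\quad z_t=\big(\kappa+O(|z_t|+|\theta_2(t)-\zeta_2^*|)\big)\frac{M_t}{J_t}.\tag{17}$$

We assume $\Delta>0$. The other case follows by changing the signs of $M_t$, $z_t$, $\Delta$ and $q$, which preserves (17) and the recursion (18) below. Put

$$\beta=\frac{2\Delta}{\sigma^2},\qquad\mu=\frac{\kappa\sigma|q|\sigma_2}{2\pi},\qquad X_t^\pm=\pm\sum_{\ell<t}\mathbf 1\{\pm M_\ell>0\}\big(z_\ell\varepsilon_1(\ell)+\Delta z_\ell^2\big).$$

Then $\lambda=\beta\mu>0$, and $\exp(-\beta X_t^+)$ is a martingale with mean one.

Define $\tilde{\mathbb P}$ on the space of shock sequences by $d\tilde{\mathbb P}/d\mathbb P=\exp(-\beta X_t^+)$ on $\mathcal F_t$. This is the drift-reversing change of measure of sequential analysis (Siegmund, 1985), applied while $M_t>0$. Under either measure we can write

$$z_t\varepsilon_1(t)+\Delta z_t^2=z_te_t+b_tz_t^2,$$

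where, given $\mathcal F_t$, the variables $e_t$ and $\varepsilon_2(t)$ are independent $N(0,\sigma^2)$ and $N(0,\sigma_2^2)$. Under $\mathbb P$ we have $e_t=\varepsilon_1(t)$ and $b_t=\Delta$. Under $\tilde{\mathbb P}$ we have $e_t=\varepsilon_1(t)+2\Delta z_t\mathbf 1\{M_t>0\}$ and $b_t=\Delta-2\Delta\mathbf 1\{M_t>0\}$.

The next lemma identifies the local time of $M$ at zero while firm 1 has little information. Here $M^+$ and $M^-$ are the positive and negative parts of $M$.

**Lemma 3.** *Fix either measure. For every large $t_0$ there is an event $G(t_0)$, whose complement has conditional probability at most $\exp(-c(\log t_0)^{4/3})$ given $\mathcal F_{t_0}$, with the following property. Suppose that $G(t_0)$ occurs, that $T>t_0$, and that*

$$|M_{t_0}|\le t_0,\qquad J_2(t_0)|\theta_2(t_0)-\zeta_2^*|\le t_0^{0.55},\qquad J_t\le t^{0.01}\ \text{ for }t_0\le t<T.$$

*Then, for $t_0\le u\le v\le T$, the sums $\mathcal L(u,v)=\sum_{u\le t<v}D_t$ of the variables $D_t\ge0$ defined in the proof satisfy:*

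*(a) $M_v^\pm-M_u^\pm=X_v^\pm-X_u^\pm+\mathcal L(u,v)+O(1)$.*

*(b) $\mathcal L(u,v)\ge c\log(v/u)-C$.*

*(c) If $J_t\ge(\log t)^{3/4}$ for $u\le t<v$, then $\mathcal L(u,v)=\big(\mu+O((\log u)^{-1/12})\big)\log(v/u)+O(1)$.*

*(d) $|\theta_2(v)-\zeta_2^*|\le Cv^{-0.45}$. If $v\ge2t_0$, then $|M_t|\le1$ for some $t\in[v/2,v)$.*

*All constants are independent of $t_0$, $T$, $u$ and $v$.*

*Proof.* **Step 1: definitions.** For $\rho>0$, smooth the positive part by

$$\psi_\rho(x)=\frac x2+\frac x\pi\arctan\frac x\rho-\frac\rho{2\pi}\log\Big(1+\frac{x^2}{\rho^2}\Big).$$

Then $\psi_\rho(x)\to x^+$ as $\rho\to0$, $0<\psi_\rho'<1$, and

$$|\psi_\rho'(x)-\mathbf 1\{x>0\}|\le\frac\rho{\pi|x|},\qquad\psi_\rho''(x)=\frac\rho{\pi(x^2+\rho^2)},\qquad\partial_\rho\psi_\rho(x)=-\frac1{2\pi}\log\Big(1+\frac{x^2}{\rho^2}\Big).$$

Set

$$\rho_t=\frac{|q|\sigma_2J_t^2}{\kappa\sigma t},\qquad\omega_t^2=\sigma^2z_t^2+\frac{q^2\sigma_2^2J_t^2}{t^2},\qquad\xi_t=\frac{z_te_t+qJ_t\varepsilon_2(t)/t}{\omega_t},\qquad y_t=\omega_t\xi_t+b_tz_t^2,$$

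$$p_t=\psi'_{\rho_t}(M_t),\qquad D_t=\psi_{\rho_t}(M_t+y_t)-\psi_{\rho_t}(M_t)-p_ty_t\ge0.$$

Each $\xi_t$ is standard normal and independent of $\mathcal F_t$. Let $G(t_0)$ be the event that the following hold for all $t\ge t_0$, with sums taken over $t_0\le\ell<t$.

1. Each of $|e_t|$, $|\varepsilon_2(t)|$ and $|\xi_t|$ is at most $(\log t)^{2/3}$.
2. $|\sum z_2(\ell)\varepsilon_2(\ell)|\le t^{0.55}$.
3. $|\sum(f(\xi_\ell)-\mathbb Ef(\xi_\ell))/\ell|\le1$, for $f(x)=x^2$ and for $f(x)=\min\{x^2,1\}$.
4. The sums $\sum(p_\ell-\mathbf 1\{M_\ell>0\})z_\ell e_\ell$, $\sum p_\ell qJ_\ell\varepsilon_2(\ell)/\ell$ and $\sum qJ_\ell\varepsilon_2(\ell)/\ell$ are at most $1$ in absolute value. In these sums, any coefficient of a shock that exceeds $\ell^{-0.9}$ in absolute value is replaced by zero.

Item 1 fails with conditional probability at most $\exp(-c(\log t_0)^{4/3})$, by Gaussian tails and a union bound. Items 2 and 4 fail with probability at most $C\exp(-ct_0^{0.1})$, by (M3) and a union bound. For item 3, we have $\mathbb E\exp\big(\pm\sqrt{t_0}\,(f(\xi_\ell)-\mathbb Ef(\xi_\ell))/\ell\big)\le\exp(Ct_0/\ell^2)$, so (M2) bounds the failure probability by $Ce^{-\sqrt{t_0}}$.

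Now assume the hypotheses of the lemma. They also give $J_T\le2T^{0.01}$. Call a term *negligible* if it is $O\big(t^{-0.05}(z_t^2+1/t)\big)$. On a dyadic block $[m,2m)$ within $[t_0,T)$ we have $\sum z_t^2\le Cm^{0.01}$. Negligible terms therefore have absolute sum $O(1)$ over $[t_0,T)$. Examples are $t^{-1.05}$, $|z_t|t^{-0.9}$ and $t^{-0.9}\mathbf 1\{|z_t|>t^{-0.1}\}$.

**Step 2: the recursion for $M$, and (d).** By (16) and the Cauchy–Schwarz inequality, $J_2(t)=\nu^2t+O(t^{0.505})$. Item 2 and (7) then give $|\theta_2(t)-\zeta_2^*|\le Ct^{-0.45}$. In particular, $\hat\zeta_2=\theta_2$ and (17) applies. If $v\ge2t_0$, some $t\in[v/2,v)$ has $z_t^2\le Cv^{-0.99}$. At that date (17) gives $|M_t|\le1$. This proves (d).

In (9), we now have $g_2(t)=1/(\nu t)+O(|z_t|/t+t^{-1.49})$ and $r_2(t)=O(t^{-1.45})$. Writing $h_t=h(\theta_2(t))$, it follows that

$$h_{t+1}-h_t=-q\varepsilon_2(t)/t+O\big(|z_t|t^{-0.99}+t^{-1.4}\big).$$

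By (3), $M_{t+1}-M_t=z_t\varepsilon_1(t)+z_t^2(\zeta_1^*-h_t)-J_{t+1}(h_{t+1}-h_t)$. Since $\zeta_1^*-h_t=\Delta+O(t^{-0.45})$, we obtain

$$M_{t+1}-M_t=z_t\varepsilon_1(t)+\Delta z_t^2+\frac{qJ_t}{t}\varepsilon_2(t)+\text{negligible}=y_t+\text{negligible}.\tag{18}$$

**Step 3: proof of (a).** We have $|M_t|\le Ct^2$ by (18), and

$$c/t\le\rho_t\le Ct^{-0.98},\qquad|\rho_{t+1}-\rho_t|\le C\big(t^{-0.99}z_t^2+t^{-1.98}\big).$$

The formula for $\partial_\rho\psi_\rho$ gives $|\psi_{\rho_t}(M_t)-M_t^+|\le C\rho_t\log t\le1$. It also shows that replacing $\rho_{t+1}$ by $\rho_t$ in $\psi_{\rho_{t+1}}(M_{t+1})$ causes a negligible error. Hence

$$\psi_{\rho_{t+1}}(M_{t+1})-\psi_{\rho_t}(M_t)=p_ty_t+D_t+\text{negligible}.$$

By (17), $|(p_t-\mathbf 1\{M_t>0\})z_t|\le C\rho_t$. So $(p_t-\mathbf 1\{M_t>0\})b_tz_t^2$ is negligible, and no coefficient in item 4 is truncated before $T$. Therefore

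$$\sum_{u\le t<v}p_ty_t=X_v^+-X_u^++O(1),$$

which proves (a) for $M^+$. Note that $z_t=0$ when $M_t=0$. Thus (18) and item 4 give $M_v-M_u=(X_v^+-X_u^+)-(X_v^--X_u^-)+O(1)$. Subtracting proves (a) for $M^-=M^+-M$.

**Step 4: proof of (b) and (c).** Put $R_t=(M_t^2+\rho_t^2)^{1/2}$ and $\varphi_t=\kappa\sigma/J_t$. Then $\varphi_t\le C$ and $\rho_t\varphi_t^2=2\pi\mu/t$. Taylor's formula gives

$$\frac{\rho_ty_t^2}{2\pi(R_t+|y_t|)^2}\le D_t\le\frac{\rho_ty_t^2}{2\pi(R_t-|y_t|)^2},\tag{19}$$

where the upper bound requires $|y_t|<R_t$.

Suppose first that $|z_t|\le t^{-0.1}$. By (17) and the choice of $\rho_t$, we have $\omega_t=\varphi_tR_t(1+O(t^{-0.1}))$. Also $|b_t|z_t^2\le C|z_t|\omega_t$. Hence $y_t=\varphi_tR_t\bar\xi_t$ with $\bar\xi_t=\xi_t+O(t^{-0.09})$, and (19) becomes

$$\frac\mu t\,\frac{\bar\xi_t^2}{(1+\varphi_t|\bar\xi_t|)^2}\le D_t\le\frac\mu t\,\frac{\bar\xi_t^2}{(1-\varphi_t|\bar\xi_t|)^2}.\tag{20}$$

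The lower bound gives $D_t\ge c\min\{\xi_t^2,1\}/t$ up to a negligible term. The same is true when $|z_t|>t^{-0.1}$, because $1/t$ is negligible at those dates. Item 3 now gives (b).

Assume next that $J_t\ge(\log t)^{3/4}$. If $|z_t|\le t^{-0.1}$, then $\varphi_t|\bar\xi_t|\le C(\log t)^{-1/12}$, and (20) gives

$$D_t=\big(\mu+O((\log t)^{-1/12})\big)\,\xi_t^2/t+\text{negligible}.\tag{21}$$

If $|z_t|>t^{-0.1}$, then

$$|y_t|\le C|z_t|(\log t)^{2/3}\le C|M_t|(\log t)^{-1/12}\le R_t/2.$$

By (19), $D_t\le\rho_t$. Both $D_t$ and $\xi_t^2/t$ are then negligible, so (21) holds again. Summing (21) and using item 3 proves (c). ∎

*Proof of Proposition 3.* **Upper bounds.** For large $T$, put

$$\Lambda=\log T,\qquad t_0=\lceil\exp(\Lambda^{0.9})\rceil,\qquad t_1=\lceil\exp(\Lambda^{0.95})\rceil.$$

Call an event *rare* if its probability is $O(T^{-A})$ for every $A$. The complement of $G(t_0)$ is rare, and so is $\{\max_i\log\Gamma_i>\Lambda^{3/2}\}$. We discard both events. Then (8) gives

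$$|\theta_i(t)-\zeta_i^*|\le C\Lambda^{3/4}J_i(t)^{-1/2}\qquad(t\le2T,\ i=1,2).\tag{22}$$

Suppose that $J_T\le\Lambda^2$. By (22), the hypotheses of Lemma 3 hold. There are two cases.

*Case 1: $J_{t_1}\le\Lambda^{3/4}$.* By (d), some $t\in[t_1/2,t_1)$ has $|M_t|\le1$. Parts (a) and (b) give $X_t^+-X_{t_0}^+\le-c\Lambda^{0.95}$. The drift of $X^+$ is nonnegative, so its martingale part falls by at least $c\Lambda^{0.95}$. Its conditional variances over this period sum to at most $\sigma^2\Lambda^{3/4}$. By (M3), this has probability at most $2\exp(-c\Lambda^{1.15})$, so the case is rare.

*Case 2: $J_{t_1}>\Lambda^{3/4}$.* Some $t\in[T/2,T)$ has $|M_t|\le1$. Parts (a) and (c) give $X_t^+-X_{t_1}^+\le-(\mu-o(1))\Lambda$, with a deterministic $o(1)$. Applying (M2) to $\exp(-\beta(X_t^+-X_{t_1}^+))$ bounds the probability by $T^{-\beta\mu+o(1)}$.

We conclude that

$$\mathbb P(J_T\le\Lambda^2)\le T^{-\lambda+o(1)}.\tag{23}$$

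Given a large date $t$, take $T=\lceil t/2\rceil$. Suppose that (22) holds and that $J_T>\Lambda^2$. By (16), either $J_T\ge cT$ or $J_2(T)\ge cT$. In the second case, (22) places both beliefs within $o(1)$ of the truth throughout $[T,t]$. Since $\Delta\ne0$ implies $Z(\zeta_1^*,\zeta_2^*)\ne0$, we get $J_t\ge ct$ in either case. Thus

$$|\zeta_1(t)-\zeta_1^*|\le C(\log t)^{3/4}\,t^{-1/2}$$

outside an event of probability at most $t^{-\lambda+o(1)}$. This proves the upper bound on the probability. By Hölder's inequality and the moments of all orders in Lemma 1, the exceptional event contributes at most $t^{-\lambda+o(1)}$ to the $p$-th moment. This proves the upper bound on the moment.

**Lower bounds.** Now let $t_0$ be a large constant. We first show that the following event has positive probability:

$$\log t_0\le J_{t_0}\le2\log t_0,\qquad|M_{t_0}|\le1,\qquad J_2(t_0)|\theta_2(t_0)-\zeta_2^*|\le1.\tag{24}$$

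If $z_i(t)\ne0$, then $\theta_i(t+1)$ is conditionally a nondegenerate Gaussian, independently across firms. At least one log-input is nonzero at date 1. If $z_1(1)=0$, a small change of $\hat\zeta_2$ makes both nonzero, because $h$ is analytic and nonconstant. The case $z_2(1)=0$ is symmetric. So both are nonzero at date 2 with positive probability.

From there, every neighborhood of a finite belief path with nonzero log-inputs has positive probability. Choose a path with $\theta_2=\zeta_2^*$ from date 3 onward. Keep $\theta_1$ at a fixed value near, but different from, $\zeta^\circ$ until $J$ exceeds $\frac32\log t_0$. This takes $O(\log t_0)$ periods. Then keep $\theta_1\ne\zeta^\circ$ so close to $\zeta^\circ$ that $J$ gains less than one more unit by date $t_0$ and $|M_{t_0}|<1$. This proves that (24) has positive probability under $\mathbb P$, and hence under $\tilde{\mathbb P}$.

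Work under $\tilde{\mathbb P}$ and put $B_t=\sum_{t_0\le\ell<t}\operatorname{sgn}(M_\ell)z_\ell e_\ell$. Apply (M3) on dyadic ranges of $J_t$. Given (24), the bound $|B_t|\le J_t^{2/3}$ then holds for all $t\ge t_0$, except with probability at most $2\sum_{m\ge0}\exp(-c(2^m\log t_0)^{1/3})$. For large $t_0$, the event $H$ on which this bound, (24) and $G(t_0)$ all hold therefore has $\tilde{\mathbb P}(H)>0$.

We claim that, on $H$,

$$(\log t)^{3/4}\le J_t\le t^{0.01}\qquad\text{for all }t\ge t_0.\tag{25}$$

This holds at $t_0$. Suppose that it holds on $[t_0,T)$. Adding the two identities in Lemma 3(a) gives, for $t_0\le u\le v\le T$,

$$|M_v|-|M_u|+\Delta\,(J_v-J_u)=B_v-B_u+2\mathcal L(u,v)+O(1).\tag{26}$$

Take $(u,v)=(t_0,T)$ and use (c). Then $\Delta\, J_T\le C\log T+J_T^{2/3}$, so $J_T\le C\log T$.

For the reverse inequality, if $T<t_0^2$ then $J_T\ge\frac12\log T$ by (24). Otherwise, take $u=t_0$ and $v\in[T/2,T)$ with $|M_v|\le1$. By (b) and (26), $\Delta\, J_v+J_v^{2/3}\ge c\log T-C$, so $J_T\ge c\log T$. The constants do not depend on $t_0$. For large $t_0$, (25) therefore holds at $T$, and the claim follows by induction.

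On $H$, part (c) now gives $\mathcal L(t_0,T)\sim\mu\log T$. Since $M_T^+\ge0$, part (a) implies

$$\liminf_{T\to\infty}\frac{X_T^+}{\log T}\ge-\mu.$$

Next apply (26) with $v=T$ and with $u\in[T/2,T)$ such that $|M_u|\le1$. This gives $|M_T|\le2J_T^{2/3}+C=o(J_T)$. Together with (d), it shows that $\theta_1(T)\to\zeta^\circ$ on $H$.

For small $\epsilon'>0$, consider the $\mathcal F_T$-measurable event

$$A_T=\big\{|\zeta_1(T)-\zeta^\circ|\le\epsilon',\ \ X_T^+\ge-(\mu+\epsilon')\log T\big\}.$$

We have $\liminf_T\tilde{\mathbb P}(A_T)\ge\tilde{\mathbb P}(H)$. Hence, for large $T$,

$$\mathbb P(A_T)=\tilde{\mathbb E}\big[e^{\beta X_T^+}\mathbf 1_{A_T}\big]\ge\tfrac12\,\tilde{\mathbb P}(H)\,T^{-\lambda-\beta\epsilon'}.$$

On $A_T$, the error is at least $|\Delta|-\epsilon'$. Letting $\epsilon'\to0$ gives the lower bound $T^{-\lambda-o(1)}$ for both the probability and the moment. Finally, $\Delta\ne0$ means that $l_1^*\ne1$. Proposition 2(iii) therefore gives $\mathbb E|\zeta_1(T)-\zeta_1^*|^p\ge cT^{-p/2}$ for large $T$. ∎

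### Proposition 4

*Proof.* By compactness, the log-inputs are uniformly bounded. At every date, some firm $i$ has $|z_i(t)|\ge|\log(d(t)/n)|\ge c$, and this firm can be chosen $\mathcal F_t$-measurably. Given $\mathcal F_t$, the expression inside the positive part in (4) is Gaussian, with standard deviation

$$\frac{\gamma_i\sigma_i|z_i(t)|}{1+\gamma_iz_i(t)^2}\ge c.$$

For $\epsilon<\underline\zeta$, it follows that $\mathbb P(|\zeta_i(t+1)-\zeta_i^*|\le\epsilon\mid\mathcal F_t)\le C\epsilon$. Choose $\epsilon$ with $C\epsilon\le1/2$. This proves the first claim. The probability that all errors stay at most $\epsilon$ for $m$ consecutive dates after date 1 is then at most $2^{-m}$, which proves the second. ∎
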